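\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Asymptotic Optimality of Graph Filters among All Message-Passing Controllers on High-Degree Tree-Like Networks}
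\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a plant spreads signals faster than its controllers can exchange messages, nonlinear feedback can be far better than linear feedback. This is a main reason for replacing graph filters with graph neural networks. We determine when graph filters nevertheless suffice for graph symmetric systems on locally tree-like networks of growing degree. Subsystems are scalar and the noise is Gaussian. The dynamics and quadratic costs are fixed polynomials in a symmetric matrix $S$ with unit-norm rows, entries tending to zero, and spectral norm at most $2+o(1)$. Controllers may exchange arbitrary messages for a fixed number of rounds per time step and process them with arbitrary measurable maps. We prove that linear graph filters with time-varying taps and the same number of rounds attain the limiting optimal cost per node, for every such finite-horizon problem, if and only if the random walk with transition probabilities $S_{ij}^2$ asymptotically averages bounded signals as well in one step as in two. Expanders satisfy this condition and bipartite graphs do not. Under the same condition, periodic graph filters approach the optimal infinite-horizon average cost, provided that one of them is stabilizing. Neither partial nestedness nor quadratic invariance is needed. We give no rate of convergence.
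\end{abstract}

\section{Introduction}

In a decentralized linear quadratic Gaussian problem, a subsystem can use its input to signal to other subsystems. The optimal controller may then be nonlinear \cite{wit}, and the best linear controller may be worse by an unbounded factor \cite{ms}. The main general condition that excludes this is partial nestedness \cite{hc}. Like quadratic invariance \cite{rl}, it asks that messages travel at least as fast as the effects of inputs.

Yang, Gama, Sojoudi and Matni \cite{ygsm} introduced \emph{graph symmetric systems}, whose dynamics share an eigenbasis with a matrix $S$ supported on the communication graph. They proved that the centralized optimum is a graph filter with dynamic taps, and they approximated it by filters that use few hops. Their plants may couple nodes that are far apart in the graph, so these filters operate precisely where linear control has no optimality guarantee. A comparison with the centralized cost cannot tell whether a loss is caused by limited communication or by the choice of a linear filter. Graph neural network (GNN) controllers were proposed in the expectation that nonlinearity recovers part of the loss \cite{gs,ym}, and \cite{ygsm} ends by asking what graph filters can say about them. We therefore compare graph filters with \emph{all} controllers that use the same number of communication rounds.

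\emph{Contributions:} We consider locally tree-like networks in which each link is weak but the total interaction at each node is of order one (Assumption~\ref{as:net}). The plant and cost are fixed polynomials in $S$, of any degree. Theorem~\ref{thm:main} gives a necessary and sufficient condition on such networks for graph filters to be asymptotically optimal in every finite-horizon problem. The competing controllers may be discontinuous, may differ between nodes, may know the whole model, and may send messages of unlimited size. Under the condition, GNNs of any width therefore have a vanishing advantage over one graph filter whose taps do not depend on the network. Theorem~\ref{thm:inf} extends this to the average cost when a stabilizing periodic filter exists. Section~\ref{sec:ex} shows that the conclusion can fail at fixed degree and on graphs that are not tree-like.

\emph{Related work:} Spatial decay estimates compare localized linear controllers with the centralized optimum, and the gap closes as the communication range grows \cite{shin,zm}. Here the range is fixed, and that gap generally stays open. Linear optimality beyond partial nestedness is known for mean-field teams \cite{am}, and weakly coupled teams admit asymptotic solutions \cite{sb}. In those models the interaction is a common average or a small perturbation. In ours, each node feels its own random interaction of order one. Kulkarni \cite{kul} uses a central limit effect to prove near-optimality of linear strategies in static teams, where there is no signaling. Lu and Li \cite{ll} study linear optimality in Witsenhausen's two-stage problem. Schmidt and Cui \cite{sc} justify GNN policies on sparse graphs through local limits.

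The closest methods come from the study of iterative algorithms. Gaussian limits of message passing are known for random matrices \cite{cmw}, for some deterministic matrices \cite{gjkp}, and for tree-like graphs of large degree \cite{ems}. These analyses concern sufficiently regular functions of linearly aggregated messages. Our controllers see every individual state in large overlapping neighborhoods, satisfy no regularity condition, and feed back into the plant. The idea of deleting the links of one node, and the expectation that the correction to an inverse response is local at high degree, come from dynamical mean-field theory \cite{gkkr}. We combine them with system responses \cite{sls}, Stein's leave-one-out argument \cite{stein}, and Le Cam's contiguity \cite{vdv}.

\emph{Notation:} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $e_i$ for a coordinate vector. The semicircle law on $[-2,2]$ is $d\mu=(2\pi)^{-1}\sqrt{4-\lambda^2}\,d\lambda$. Its orthonormal polynomials are $U_0=1$, $U_1=\lambda$, $U_{k+1}=\lambda U_k-U_{k-1}$. Unless stated otherwise, limits are taken along a sequence of networks whose index is suppressed, and constants $C$ do not depend on that index.

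\section{The Linear Quadratic Regulator Problem with Message Passing}

A \emph{network} is a simple undirected graph on $N$ nodes together with a symmetric matrix $S$ such that $S_{ij}=0$ unless $ij$ is an edge, and $\sum_jS_{ij}^2=1$ for every $i$. Thus $P_{ij}:=S_{ij}^2$ defines a symmetric stochastic matrix $P$. Graph distance is denoted by $\dist$.

\begin{assumption}\label{as:net}
The sequence of networks satisfies the following.
\begin{enumerate}
\item[(a)] $\epsilon:=\max_{i,j}|S_{ij}|\to0$.
\item[(b)] For every fixed $R$, the fraction of nodes whose ball of radius $R$ induces a tree tends to one.
\item[(c)] $\limsup\|S\|\le2$.
\end{enumerate}
\end{assumption}

For example, take a random $d$-regular graph with independent uniform weights $\pm d^{-1/2}$, and let $d\to\infty$ with $N$ sufficiently large in terms of $d$. The assumption then holds with high probability; see \cite{mop} for (c). Our results are deterministic statements about the networks.

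Fix a horizon $T$ and real polynomials $a_t,b_t,q_t,r_t$, with $q_t,r_t>0$ on $[-2,2]$. We call these data a \emph{problem}. They do not vary along the sequence of networks. The state starts at $x(1)=w(1)$ and evolves as
\begin{equation}\label{eq:dyn}
x(t+1)=a_t(S)x(t)+b_t(S)u(t)+w(t+1),
\end{equation}
where the $w_i(t)$ are independent standard Gaussians. The cost per node is
\[
J_T=\frac1N\sum_{t=1}^T\E\big[x(t)^\top q_t(S)x(t)+u(t)^\top r_t(S)u(t)\big].
\]
We discard the finitely many networks for which some $q_t(S)$ or $r_t(S)$ is not positive definite. Fix an integer $F\ge0$.

\begin{definition}[Message-passing controller]
An \emph{$F$-round controller} chooses each $u_i(t)$ as a Borel function of the states $x_j(s)$ with $s\le t$ and $\dist(i,j)\le F(t-s+1)$. The function may depend on $i$, on $t$ and on the network. The infimum of $J_T$ over these controllers is $J_T^\star$.
\end{definition}

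This is everything that node $i$ can learn if neighbors exchange all they know $F$ times per step. It covers every GNN, recurrent or not, that makes at most $F$ exchanges per step. A shared random seed does not lower $J_T^\star$, since we can condition on it. In general, the information pattern is not partially nested once $\deg a_t>F$ or $\deg b_t>0$.

\begin{definition}[Graph filter]
An \emph{$F$-round filter} is a lower triangular $T\times T$ matrix $K$ of polynomials with $\deg K_{ts}\le F(t-s+1)$. It applies $u(t)=\sum_{s\le t}K_{ts}(S)x(s)$.
\end{definition}

A filter is implemented by multiplying each of at most $T$ stored signals by $S$ in every round. The controllers $\mathbf\Phi_u\mathbf\Phi_x^{-1}$ of \cite{ygsm} have this form when both responses have degree at most $F$ in $S$ and the first Markov parameter of $\mathbf\Phi_x$ is the identity.

\section{Optimality of Graph Filters via System Responses}

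\subsection{Background: Filters on Tree-Like Networks}

A \emph{tree node} is a node whose ball of radius $R$ induces a tree, where $R$ is a constant large enough for the statement at hand. For a tree node $i$, let $g_{i,k}$ be the vector supported at distance $k$ from $i$ whose $j$th entry is the product of the weights on the path from $i$ to $j$.

\begin{lemma}\label{lem:tree}
Under Assumption~\ref{as:net}, for fixed $k$ and a fixed polynomial $p$, uniformly over tree nodes $i$,
\[
|U_k(S)e_i-g_{i,k}|\to0,\qquad \sum_j|(P^k)_{ij}-g_{i,k}(j)^2|\to0,\qquad p(S)_{ii}\to\int p\,d\mu .
\]
In particular, $N^{-1}\tr p(S)\to\int p\,d\mu$.
\end{lemma}
\begin{proof}
We have $Sg_{i,0}=g_{i,1}$. For $k\ge1$, the vector $Sg_{i,k}-g_{i,k+1}$ is $g_{i,k-1}$ with each entry multiplied by a number in $[1-\epsilon^2,1]$. The first limit follows by induction, and it implies the third. The sum in the second is the probability that the walk $P$ backtracks within $k$ steps, which is at most $k\epsilon^2$.
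\end{proof}

Let $\cA$ and $\cB$ be the $T\times T$ polynomial matrices with $a_t$ and $b_t$ in position $(t+1,t)$ and zeros elsewhere. As in System Level Synthesis \cite{sls}, a lower triangular $K$ has responses $\Phi_x=(I-\cA-\cB K)^{-1}$ and $\Phi_u=K\Phi_x$, which satisfy
\begin{equation}\label{eq:sls}
(I-\cA)\Phi_x-\cB\Phi_u=I .
\end{equation}
Conversely, in any lower triangular polynomial solution of \eqref{eq:sls}, $\Phi_x$ has unit diagonal. The solution is then the response of the polynomial matrix $K=\Phi_u\Phi_x^{-1}$. By Lemma~\ref{lem:tree}, the cost of a fixed filter converges to
\begin{equation}\label{eq:cost}
\cJ_T(K)=\sum_{s\le t}\int\big(q_t\Phi_{x,ts}^2+r_t\Phi_{u,ts}^2\big)\,d\mu .
\end{equation}
Let $V_T$ be the infimum of $\cJ_T$ over $F$-round filters. The degrees are bounded, so a bound on the cost bounds the coefficients of $\Phi_x$ and $\Phi_u$, and hence those of $K$. This holds both for $\cJ_T$ and, eventually, for $J_T$. Thus $V_T$ is attained, and the cost of the best filter tuned to the actual network also converges to $V_T$.

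\subsection{The Optimality Criterion}

\begin{definition}
The networks \emph{mix in one step} if
\begin{equation}\label{eq:mix}
\max_{\varphi\in[-1,1]^N}\ \frac1N\sum_i\big|(P^2\varphi-P\varphi)_i\big|\to0 .
\end{equation}
\end{definition}

This holds if all eigenvalues of $P$ other than $1$ tend to zero uniformly. By Friedman's theorem \cite{fri}, that includes the random regular graphs above and their disjoint unions. It fails for bipartite graphs, as one sees by taking $\varphi=\pm1$ on the two sides.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:net} hold and fix $F\ge0$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every problem, $J_T^\star\to V_T$. That is, a single $F$-round filter is asymptotically optimal among all $F$-round controllers.
\item[(ii)] The networks mix in one step.
\end{enumerate}
If (ii) fails, there is a problem with $T=3$ in which, along a subsequence, a linear controller without communication beats every $F$-round filter by a fixed margin.
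\end{theorem}

To prove (i), we project a nonlinear closed loop onto filtered versions of the noise. Projection preserves \eqref{eq:sls} and does not increase the cost. The difficulty is to show that the projected responses can still be realized with $F$ rounds.

\subsection{System Responses of a Nonlinear Controller}

Assume \eqref{eq:mix}, and fix a sequence of $F$-round controllers with bounded costs. Let $v$ be a uniformly random node, and let $c$ be a neighbor of $v$ drawn with probability $P_{vc}$. Both are independent of the noise, and $c$ is also uniform. For every polynomial $p$,
\begin{equation}\label{eq:mom}
\E\,(p(S)x(t))_v^2+\E\,(p(S)u(t))_v^2=O(1).
\end{equation}
There is a constant $R_0$ such that $x_i(t)$ and $u_i(t)$ depend only on the noise within distance $R_0$ of $i$. For a vector of polynomials $h\in\R[\lambda]^T$, put
\[
Z_i(h)=\sum_{s=1}^T(h_s(S)w(s))_i .
\]
Call a deterministic array $(\varphi_i)$ \emph{flat} if $\varphi_v$ is tight and $\varphi_v-\varphi_c\to0$ in probability. Continuous functions of finitely many flat arrays are flat.

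\begin{lemma}\label{lem:resp}
There are deterministic lower triangular polynomial matrices $\Phi_x^i,\Phi_u^i$, one pair for each node, that solve \eqref{eq:sls}, have bounded degrees and flat coefficients, and satisfy
\begin{equation}\label{eq:lln}
\sum_jP_{vj}\,(p(S)x(t))_j\,Z_j(h)-\int p\,(\Phi_x^vh)_t\,d\mu\to0\quad\text{in }L^1
\end{equation}
for all fixed $p,h,t$. The same limit holds with $u,\Phi_u^v$ in place of $x,\Phi_x^v$.
\end{lemma}

By linearity, $h$ in \eqref{eq:lln} may depend on $v$ if its degree and coefficients are bounded.

\begin{proof}
\emph{Averages are flat.} If $\varphi$ is bounded, then \eqref{eq:mix} gives
\[
\E|(P\varphi)_v-(P\varphi)_c|^2=2N^{-1}\ip{P\varphi}{(P-P^2)\varphi}\to0 .
\]
Since $P$ is a contraction of $\ell^1$, truncation shows that $P\varphi$ is flat whenever $\E\varphi_v^2=O(1)$.

\emph{Averages concentrate.} Let $\Psi_j$ depend only on the noise within a fixed distance $R_1$ of $j$, and let $\Psi_v$ be uniformly integrable. We claim that $(P(\Psi-\E\Psi))_v\to0$ in $L^1$. By truncation, assume that $\Psi$ is bounded. Applying \eqref{eq:mix} to each realization lets us replace $P$ by $P^m$, where $m=R_1+1$. Two independent $m$-step walks from a tree node end at distance $2m$ with probability $1-o(1)$, and $\Psi$ has independent values at such endpoints. So the second moment of $(P^m(\Psi-\E\Psi))_v$ tends to zero. The claim applies to the products in \eqref{eq:lln}, which are bounded in $L^{4/3}$ by \eqref{eq:mom} and H\"older's inequality.

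\emph{Polynomials can be moved between factors.} Fix $t,s$ and define
\[
\psi_j(p,p')=\E\big[(p(S)u(t))_j(p'(S)w(s))_j\big],\qquad \Delta=\psi(p,p')-\psi(1,pp').
\]
These arrays have bounded mean squares. Let $\pi$ be $P\Delta$ clipped to $[-1,1]$, and put $\Pi=\diag(\pi)$. Then $\pi$ is flat. Hence $(P\pi-\pi)_v\to0$ in $L^2$, and the squared Frobenius norm of $S\Pi-\Pi S$ is $N\E(\pi_v-\pi_c)^2=o(N)$. The same bound follows for $p(S)\Pi-\Pi p(S)$. Therefore
\[
\ip{\pi}{P\Delta}=\ip{\pi}{\Delta}+o(N)=\E\ip{u(t)}{(p(S)\Pi-\Pi p(S))p'(S)w(s)}+o(N)=o(N).
\]
It follows that $(P\Delta)_v\to0$ in $L^1$.

\emph{Definition of the responses.} Set
\[
\Phi^i_{u,ts}=\sum_{k\le R_0}\big(P\psi(1,U_k)\big)_i\,U_k,\qquad \Phi_x^i=(I-\cA)^{-1}(I+\cB\Phi_u^i).
\]
These matrices are lower triangular by causality, and their coefficients are flat. For $k>R_0$, the input $u_j(t)$ is independent of $\ip{g_{j,k}}{w(s)}$, so $\psi_v(1,U_k)\to0$ in $L^1$ by Lemma~\ref{lem:tree}. The preceding steps now give \eqref{eq:lln} for $u$. Lemma~\ref{lem:tree} and concentration give it for $w$, with response $I$. It follows for $x=(I-\cA(S))^{-1}(w+\cB(S)u)$ by linearity.
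\end{proof}

The next result is the core of the paper. It says that the linear controller with these responses obeys the original communication constraint in the limit.

\begin{proposition}\label{prop:local}
Let $K^i=\Phi_u^i(\Phi_x^i)^{-1}$. If $s\le t$ and $k>F(t-s+1)$, then $\int K^v_{ts}U_k\,d\mu\to0$ in probability.
\end{proposition}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, (ii)$\Rightarrow$(i)]
Filters give $\limsup J_T^\star\le V_T$. For the lower bound, take a subsequence and controllers whose costs converge to $\liminf J_T^\star$. Along a further subsequence, $K^v$ converges in distribution to a random polynomial matrix $K^\infty$. By Proposition~\ref{prop:local}, $K^\infty$ is almost surely an $F$-round filter.

Let $p$ be a polynomial with $p^2<q_t$ on $[-2,2]$. Let $\omega_v$ indicate that all coefficients of $\Phi_x^v$ are smaller than $M$ in absolute value, and put $h_s=\omega_v\,p\,\Phi^v_{x,ts}$. Apply $X^2\ge2XZ-Z^2$ with $X=(p(S)x(t))_c$ and $Z=Z_c(h)$. Lemmas~\ref{lem:tree} and~\ref{lem:resp} give
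\[
\frac1N\E\,x(t)^\top q_t(S)x(t)\ge\E\Big[\omega_v\sum_s\int p^2(\Phi^v_{x,ts})^2d\mu\Big]-o(1).
\]
The input cost satisfies the analogous bound. Take the lower limit along the networks, then let $M\to\infty$ and $p^2\to q_t$ uniformly. Summing over $t$ yields $\liminf J_T^\star\ge\E\cJ_T(K^\infty)\ge V_T$.
\end{proof}

\subsection{Necessity of Mixing}

We construct a plant whose signaling channel is orthogonal, for every graph filter, to the quantity that must be cancelled. Gains that vary between nodes remove this orthogonality.

\begin{proof}[Proof of Theorem~\ref{thm:main}, (i)$\Rightarrow$(ii)]
Let $m=2F+1$, $\alpha=U_m-U_{m+1}$ and $\beta=U_m+U_{m+1}$. Both $\alpha$ and $\alpha\beta=-U_{2m+2}$ are orthogonal to all polynomials of degree at most $2F$. For a large constant $\sigma$, take $T=3$ and
\[
(a_1,b_1)=(\sigma,\beta),\qquad(a_2,b_2)=(\alpha,1),\qquad r_1=\sigma,\qquad q_3=1,
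\]
with all other cost weights equal to $\sigma^{-2}$. A filter has $\Phi_{u,11}=K_{11}$ and $\Phi_{x,31}=(\alpha+K_{22})(\sigma+\beta K_{11})+K_{21}$. Orthogonality and the Cauchy--Schwarz inequality give
\[
2\sigma=\int\alpha\Phi_{x,31}\,d\mu-\int\alpha^2\beta K_{11}\,d\mu\le(2+C/\sigma)^{1/2}\cJ_3(K)^{1/2},
\]
where $C$ depends only on $F$. Hence $V_3\ge2\sigma^2-O(\sigma)$.

Suppose that \eqref{eq:mix} fails. Along a subsequence there are $\varphi\in[-1,1]^N$ such that $z=(I-P)\varphi$ has $|Pz|^2/N$ bounded away from zero. The spectral theorem and H\"older's inequality give $|Pz|\le|P^mz|^{1/m}|z|^{1-1/m}$, and the entries of $z$ and $P^mz$ lie in $[-2,2]$. So $\varphi'=\operatorname{sign}(P^mz)$ satisfies $\ip{\varphi'}{P^mz}\ge\rho N$ for a constant $\rho>0$. Put $D=\diag(\varphi)$ and $D'=\diag(\varphi')$. By Lemma~\ref{lem:tree},
\[
N^{-1}\tr\big(\alpha(S)D'\beta(S)D\big)=N^{-1}\ip{\varphi'}{(P^m-P^{m+1})\varphi}+o(1)\ge\rho-o(1).
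\]
Apply $u(1)=\sigma^{1/4}Dx(1)$, $u(2)=-\frac\rho2\sigma^{3/4}D'(x(2)-\sigma x(1))$ and $u(3)=0$. Up to a term whose root mean square per node is $O(\sigma^{3/4})$,
\[
x(3)=\sigma\big(\alpha(S)-\tfrac\rho2D'\beta(S)D\big)w(1).
\]
Thus $\limsup J_3\le(2-\rho^2/2)\sigma^2+O(\sigma^{7/4})$ along the subsequence. This is smaller than $V_3$ for large $\sigma$.
\end{proof}

\section{Periodic Graph Filters for the Infinite Horizon}

Now let $a,b,q,r$ be independent of time. Put $J_\infty=\limsup_{T\to\infty}J_T/T$, and let $J_\infty^\star$ be its infimum over $F$-round controllers. The horizon tends to infinity on each finite network, so messages may go around cycles arbitrarily often.

A filter $K$ of horizon $T$ defines a \emph{periodic filter} by restarting with empty memory every $T$ steps. Over one period, it multiplies the initial state by the polynomial $a\Phi_{x,T1}+b\Phi_{u,T1}$ evaluated at $S$. We call $K$ \emph{stabilizing} if this polynomial has modulus less than one on $[-2,2]$. It then stabilizes all but finitely many of the networks exponentially. Such a filter exists, for instance, if $|a+bk|<1$ on $[-2,2]$ for a polynomial $k$ of degree at most $F$.

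\begin{theorem}\label{thm:inf}
Let Assumption~\ref{as:net} and \eqref{eq:mix} hold, and suppose that some periodic $F$-round filter is stabilizing. Then
\[
J_\infty^\star\to V_\infty:=\sup_TV_T/T<\infty .
\]
For every $\eta>0$ there is a stabilizing periodic $F$-round filter, independent of the network, whose average cost converges to a limit of at most $V_\infty+\eta$.
\end{theorem}
\begin{proof}
\emph{Lower bound.} Divide time into blocks of length $T$. Given a block of finite cost, condition on all earlier noise, and subtract the conditional means from the states and inputs in the block. This does not increase the cost. The centered variables obey \eqref{eq:dyn}, start from the first noise of the block, and are generated by an $F$-round controller. So every block costs at least $J_T^\star$, and $J_\infty^\star\ge J_T^\star/T$. Theorem~\ref{thm:main} gives $\liminf J_\infty^\star\ge V_\infty$.

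The average cost of a stabilizing periodic filter is $N^{-1}\tr f(S)$, where $f(\lambda)$ is the average cost of the scalar mode $\lambda$. The function $f$ is continuous near $[-2,2]$, so this cost converges to $\int f\,d\mu$. Let $K^0$ be the assumed stabilizing filter. Its existence shows that $V_\infty<\infty$.

\emph{Upper bound.} Let $K$ attain $V_T\le TV_\infty$, and let $n=\lceil\sqrt T\rceil$. The estimates below are for $T\to\infty$. Arrange the terms of \eqref{eq:cost} in a matrix. One of its first $n$ columns, say $s_0$, and one of its last $n$ rows, say $t_0$, each have sum $O(n)$. Let $K'$ be the principal block of $K$ on $[s_0,t_0]$. It is an $F$-round filter, and by triangularity its responses are the corresponding blocks of $\Phi_x$ and $\Phi_u$.

Consider the periodic filter that runs $K'$ once and then $K^0$ for $n$ periods. A mode that enters $K'$ with variance $\nu\ge1$ leaves it with variance at most $1+\nu\Gamma$, where
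\[
\Gamma=\sum_{s=s_0}^{t_0}(a\Phi_{x,t_0s}+b\Phi_{u,t_0s})^2,\qquad\int\Gamma\,d\mu=O(n).
\]
The polynomials in this sum have degree $O(T)$, and $|U_k|\le k+1$ on $[-2,2]$. Hence $\max_{[-2,2]}\Gamma=O(T^{7/2})$. Each run of $K^0$ maps a variance $\nu$ to at most $\theta\nu+C$, for a constant $\theta<1$, and costs at most $C\nu$. Since $\theta^n\max\Gamma\to0$, the combined filter is stabilizing for large $T$. Its stationary variance at the start of a period satisfies $\nu\le\theta^n(1+\nu\Gamma)+C$, and is therefore bounded uniformly in $T$ and $\lambda\in[-2,2]$.

After integration against $\mu$, the run of $K'$ costs at most $V_T+O(n)$, because the extra initial variance multiplies only column $s_0$. The runs of $K^0$ cost at most $C\int(n+\Gamma)\,d\mu=O(n)$. The period is at least $T-2n$, so the limiting average cost is at most $V_\infty+O(T^{-1/2})$.
\end{proof}

\section{Examples}\label{sec:ex}

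\subsection{Importance of High Degree}

At any fixed degree, our class of problems contains large gaps between linear and nonlinear control. The construction uses quantization as in \cite{ms}, and the idea of decoding a sum of lattice points from \cite{ng}.

\begin{proposition}
Fix $d\ge1$ and let $F=0$. There are problems with $T=4$, indexed by $\sigma\to\infty$, with the following property on every $d$-regular network with weights $\pm d^{-1/2}$. Every linear controller costs at least $\sigma/C$, while a nonlinear controller costs at most $C\sigma^{2/3}\log^2\sigma$. The constant $C$ depends only on $d$.
\end{proposition}
\begin{proof}
Take $(a_t,b_t)=(\sigma,\lambda),(1,\lambda),(\lambda,1)$ for $t=1,2,3$. Let $r_1=r_2=q_4=1$, with all other weights equal to $\sigma^{-2}$. Put $z=Sw(1)$ and $y(t)=Su(t)+w(t+1)$. At time $3$, node $i$ knows exactly $w_i(1),y_i(1),y_i(2)$, and
\[
x(4)=\sigma z+u(3)+S(y(1)+y(2))+w(4).
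\]
For a linear controller, write $u_i(3)=-\sigma(k_0w_i(1)+k_1y_i(1)+k_2y_i(2))$ and $\gamma_t=\E[z_i(Su(t))_i]$. The components of $z_i+u_i(3)/\sigma$ along the orthonormal variables $z_i,w_i(2),w_i(3)$ are $1-k_1\gamma_1-k_2\gamma_2$, $-k_1$ and $-k_2$. Their squares sum to at least $(1+\gamma_1^2+\gamma_2^2)^{-1}$. The node average of $\gamma_1^2+\gamma_2^2$ is at most $dJ_4$. Jensen's inequality gives $\sigma(1+dJ_4)^{-1/2}\le C(1+J_4^{1/2})$, which proves the lower bound.

For the upper bound, put $\Delta=\sigma^{-1/3}$ and $M=\log\sigma$. Write $w(1)=\Delta n+e$, with $n$ an integer vector and $|e_i|\le\Delta/2$. Apply $u(1)=Mn$ and $u(2)=e/\Delta^2$. Let $\hat y$ be $y(1)/M$ rounded entrywise to a multiple of $d^{-1/2}$. Then $\hat y_i=(Sn)_i$ unless $|w_i(2)|\ge M/(2\sqrt d)$, so the mean square error decays faster than every power of $\sigma$. With $u(3)=-\sigma(\Delta\hat y+\Delta^2y(2))$, the cost is $O(M^2\Delta^{-2}+\sigma^2\Delta^4)$.
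\end{proof}

This controller needs the lattice spacing $M/\sqrt d$ to exceed the noise level. On the networks of Theorem~\ref{thm:main}(ii), no other scheme keeps an advantage as $d\to\infty$ with $\sigma$ fixed.

\subsection{Importance of Tree-Like Neighborhoods}

The complete graph with independent uniform weights $\pm(N-1)^{-1/2}$ satisfies (a), (c) and \eqref{eq:mix} with high probability, and its spectral distribution converges to $\mu$. Take $F=1$, $T=2$, $a_1=\lambda^2$ and $b_1=q_t=r_t=1$. The best filter in the limit has $K_{11}=-1/2$, so $V_2=7/2$. One round of unrestricted messages reveals the whole state, however, and $u(1)=-S^2x(1)/2$ has limiting cost $3$. Thus condition (b) cannot be omitted.

\section{Conclusion}

For polynomial graph symmetric systems on networks that satisfy Assumption~\ref{as:net}, one-step mixing is exactly the condition under which graph filters are asymptotically optimal in every finite-horizon problem. On such networks, the limiting loss of the best filter relative to centralized control is due entirely to the number of communication rounds. Several questions remain. We have no rate in the degree, and we do not treat dense plants whose polynomial degree grows with $N$. The minimization that defines $V_T$ is finite-dimensional and independent of $N$, but we do not show that it can be solved efficiently. Our infinite-horizon filters are periodic, and we do not know when time-invariant taps suffice.

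\appendix
\section{Proof of Proposition~\ref{prop:local}}\label{app}

We show that a direction of the noise that a node cannot detect in the linear model is also undetectable under the nonlinear controller.

\subsection{Induction over Communication Rounds}

For $n\ge-1$, define
\begin{align*}
\cF_i^n&=\sigma\big(x_j(s):\ s\le T,\ \dist(i,j)\le n-F(s-1)\big),\\
\cM_n&=\big\{\xi\in\R[\lambda]^T:\ \xi_s\in\operatorname{span}\{U_k:k>n-F(s-1)\}\text{ for all }s\big\}.
\end{align*}
Thus $\cF_i^n$ is what node $i$ can know after $n$ rounds, and $u_i(t)$ is $\cF_i^{Ft}$-measurable. Together with the proposition, we prove the following statement.

\medskip\noindent
$H(n)$: \emph{For every $\xi\in\cM_n$, with $h=(\Phi_x^v)^{-1}\xi$, we have $\E[Z_v(h)\mid v,\cF_v^n]\to0$ in probability.}
\medskip

By tightness, it suffices to prove these limits conditionally on the event that $v$ is a tree node and the coefficients of $\Phi_x^v,\Phi_u^v$ are bounded by an arbitrary large constant. We condition on this event from now on. Its probability is at least $1/2$, so \eqref{eq:mom}, its analogue at $c$, and \eqref{eq:lln} remain valid. The coefficients of $h$ and $K^v$ are now bounded. The node $c$ was uniform before conditioning, the coefficients are flat, and fourth moments are bounded. Hence $H(n)$ implies
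\begin{equation}\label{eq:Hc}
\E[Z_c(h)\mid v,c,\cF_c^n]\to0\quad\text{in }L^2 .
\end{equation}

Statement $H(FT)$ implies the proposition for row $T$. Indeed, let $\xi\in\cM_{FT}$ and let $\omega_v$ be the sign of $\int(K^v\xi)_T\,d\mu$. By \eqref{eq:lln} and \eqref{eq:Hc},
\[
\E\Big|\int(K^v\xi)_T\,d\mu\Big|=\E[\omega_vu_c(T)Z_c(h)]+o(1)\to0 .
\]
It remains to choose $\xi$ with the single nonzero entry $\xi_s=U_k$.

We use induction on $T$, noting that leading principal blocks of the responses describe the same controller on a shorter horizon. The case $T=0$ is empty. If $n<F(T-1)$, then $\cF_v^n$ does not involve $x(T)$ and is independent of $w(T)$, so $H(n)$ follows from the shorter horizon. We may therefore assume that $n\ge F(T-1)$, that $H(n-1)$ holds, and that the proposition holds for rows $t<T$. We must prove $H(n)$.

Let $\ell$ be the linear map $U_k\mapsto U_{k+1}$, applied entrywise to vectors. Fix $\xi\in\cM_n$ and write $\xi=\ell\xi'$ with $\xi'\in\cM_{n-1}$. Put $h=(\Phi_x^v)^{-1}\xi$ and $h'=(\Phi_x^v)^{-1}\xi'$. The recurrence for $U_k$ gives $\ell(pU_k)=pU_{k+1}$ whenever $k\ge\deg p$. The entry $\xi'_s$ involves only indices $k\ge F(T-s)$, and $F(T-s)\ge F(t-s+1)$ for $t<T$. The last column of $\cB$ is zero. Therefore
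\begin{equation}\label{eq:alg}
(I-\cA)\xi'-\cB K^v\xi'=h',\qquad (I-\cA)\ell\xi'-\cB\,\ell(K^v\xi')=h+o(1),
\end{equation}
where the error has bounded coefficients that tend to zero in probability.

\subsection{Cutting Links of the Plant}

Replace the network by the ball of a large constant radius $R$ around $v$, which is a tree. Restrict $S$ to this ball, and set the inputs at distance greater than $R-FT$ to zero. For large $R$, this changes none of the variables near $v$ that are used below.

Let $\cT_c$ be the branch of the tree that contains the neighbor $c$ once $v$ is removed. Obtain $S^c$ from $S$ by deleting the weight of the edge $vc$, and obtain $S^0$ by deleting all weights at $v$. We cut only the plant. \emph{The controller and its communication links are unchanged.} In sums and maxima, $c$ runs over the neighbors of $v$.

Regard $u$ as a function of the trajectory $x$, and define the residual
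\[
w=(I-\cA(S))x-\cB(S)u .
\]
Define $w^c$ and $w^0$ in the same way from $S^c$ and $S^0$. They agree on $\cT_c$. Let $\PP,\PP^c,\PP^0$ be the laws under which, given the random nodes, $x$ has density proportional to $e^{-|w|^2/2}$, $e^{-|w^c|^2/2}$ and $e^{-|w^0|^2/2}$, respectively. By causality, the normalizing constants agree, and each residual is standard Gaussian under its own law. The true closed loop has law $\PP$.

The identity $S^k-\tilde S^k=\sum_{j<k}\tilde S^{k-1-j}(S-\tilde S)S^j$ gives, for every vector $X$,
\begin{equation}\label{eq:tel}
\begin{aligned}
|(p(S)-p(S^c))X|&\le C\epsilon\sum_{j<\deg p}\big(|(S^jX)_v|+|(S^jX)_c|\big),\\
|(p(S)-p(S^0))X|&\le C\sum_{j\le\deg p}|(S^jX)_v| .
\end{aligned}
\end{equation}
The difference $w^c(t)-w(t)$ depends only on earlier states. So the relative entropy of $\PP$ with respect to $\PP^c$ is $\frac12\E|w^c-w|^2=O(\epsilon^2)$. By Pinsker's inequality, their total variation distance tends to zero.

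We also have contiguity:
\begin{equation}\label{eq:cont}
\PP(A)\to0\quad\Longrightarrow\quad\PP^0(A)\to0 .
\end{equation}
To see this, let $\delta=w^0-w$. By \eqref{eq:tel}, $\E|\delta|^2=O(1)$. The logarithm of $d\PP/d\PP^0$ for the first $t$ states is
\[
\sum_{s\le t}\big(\ip{w^0(s)}{\delta(s)}-\tfrac12|\delta(s)|^2\big).
\]
Suppose that \eqref{eq:cont} holds for events determined before time $t$. The vectors $\delta(s)$, $s\le t$, are so determined, and hence their norms are tight under $\PP^0$. Under $\PP^0$, each inner product is Gaussian with variance $|\delta(s)|^2$ given the past. The logarithm is therefore tight under $\PP^0$. For an event $A$ determined by time $t$, the probability $\PP^0(A)$ is at most $e^M\PP(A)$ plus the $\PP^0$-probability that the logarithm is below $-M$. This proves \eqref{eq:cont} by induction on $t$.

Next we introduce coordinates around $v$. Put $f=Se_v$, and define a linear map $\iota$ from polynomials to vectors by
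\[
\iota(U_0)=e_v,\qquad\iota(\ell p)=p(S^0)f=\sum_cS_{vc}\,p(S^c)e_c .
\]
Since $\|S-S^c\|\le\epsilon$, Lemma~\ref{lem:tree} gives $\ip{f}{p(S^0)f}=\sum_cP_{vc}\,p(S^c)_{cc}\to\int p\,d\mu$. Moreover, $S-S^0=e_vf^\top+fe_v^\top$ and $\lambda U_{k+1}=\ell(\lambda U_k)+\mathbf 1_{k=0}$. Uniformly in $v$, it follows that
\begin{equation}\label{eq:iota}
S^0\iota(\ell p)=\iota(\ell(\lambda p)),\qquad S\iota(p)=\iota(\lambda p)+o(1)e_v,\qquad\ip{\iota(p)}{\iota(p')}\to\int pp'\,d\mu .
\end{equation}
In particular, $\iota(p)=\tilde p(S)e_v$ for a polynomial $\tilde p$ of the same degree whose coefficients converge to those of $p$.

Let $k_0$ bound the degrees of the $a_t$ and $b_t$. Fix $k_1\ge2k_0$ that also bounds the degrees of $\xi'$ and $K^v\xi'$. Let $X$ range over $x(1),\dots,x(T),u(1),\dots,u(T-1)$. Collect the values $X_v$ in a vector $y$, and the values $(U_k(S^c)X)_c$, $0\le k\le k_1$, in a vector $Y_c$. These vectors have fixed dimension. Define
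\[
\zeta_c=\sum_s(h'_s(S^c)w^c(s))_c,\qquad\zeta=\sum_cS_{vc}\zeta_c,\qquad Y=\sum_cS_{vc}Y_c,\qquad\Theta=\sum_cP_{vc}|Y_c|^2 .
\]
Then $(y,Y)$ lists the values $\ip{\iota(U_k)}{X}$ for $k\le k_1+1$, and $\zeta=\ip{\iota(\ell h')}{w^0}$. Under $\PP^0$ and given $v$, the $\zeta_c$ are independent centered Gaussians of bounded variance.

By \eqref{eq:tel}, the entries of $Y_c$ differ from $(U_k(S)X)_c$, and $\zeta_c$ differs from $Z_c(h')$, by $o(1)$ in $L^2(\PP)$. Thus \eqref{eq:mom}, \eqref{eq:iota} and \eqref{eq:lln} give
\begin{equation}\label{eq:kappa}
\E\big[|y|^2+|Y|^2+\Theta\big]=O(1),\qquad\sum_cP_{vc}\zeta_cY_c-\kappa\to0\quad\text{in }\PP\text{-probability}.
\end{equation}
Here $\kappa=\kappa(v)$ is the bounded vector that lists the $U_k$-coefficients of $\xi'_t$ for $X=x(t)$, and of $(K^v\xi')_t$ for $X=u(t)$. By \eqref{eq:cont}, the last limit also holds in $\PP^0$-probability.

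\subsection{Messages Reveal Little about the Branches}

Fix $v$ and $c$. Call a variable $x_j(s)$ \emph{hidden} if $j\in\cT_c$ and it is not among the generators of $\cF_c^{n-1}$. Let $\cO_c$ be generated by all the other state variables. Then $\cF_{c'}^{n-1}\subseteq\cF_v^n\subseteq\cO_c$ for every neighbor $c'$.

Every input $u_i(t)$ with $i\notin\cT_c$ and $t<T$ is $\cO_c$-measurable. This is because $Ft\le n$, and $\dist(c,j)\le\dist(i,j)-1$ for $j\in\cT_c$. Under both $\PP^0$ and $\PP^c$, the conditional density of the hidden variables is therefore proportional to the same branch factor
\[
\exp\Big(-\frac12\sum_{s}\sum_{j\in\cT_c}w_j^c(s)^2\Big).
\]
So a single function of $x$ serves as
\[
m_c=\E^0[\zeta_c\mid\cO_c]=\E^c[\zeta_c\mid\cO_c].
\]

This function is $\cF_c^{n-1}$-measurable. Indeed, $\zeta_c$ and the branch factor depend on states outside $\cT_c$ only through inputs $u_j(t)$ with $j\in\cT_c$ and $t<T$. The outside states used by such an input are generators of $\cF_c^{Ft}$. This settles the case $n>F(T-1)$. If $F=0$, no outside states are used at all. If $F\ge1$ and $n=F(T-1)$, then all states of the branch at time $T$ are hidden. Integrating them first removes the time-$T$ terms from $\zeta_c$ and from the branch factor. Only inputs with $t\le T-2$ remain, and these have $Ft\le n-1$.

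Now let $v$ and $c$ be random again, and put $g_c=\operatorname{sign}m_c$. The variable $\zeta_c$ has bounded second moments under both $\PP$ and $\PP^c$. The total variation estimate and \eqref{eq:Hc} for $H(n-1)$ give
\[
\E^c|m_c|=\E^c[g_c\zeta_c]=\E[g_cZ_c(h')]+o(1)\to0 .
\]
Hence $\sum_cP_{vc}\min(1,|m_c|)\to0$ in probability under $\PP$, and by \eqref{eq:cont} also under $\PP^0$. The $m_c$ have bounded fourth moments under $\PP^0$, so $\E^0\sum_cP_{vc}m_c^2\to0$.

For $c'\ne c$, both $m_{c'}$ and $\zeta_{c'}$ are $\cO_c$-measurable. Given $v$, this yields $\E^0[m_cm_{c'}]=\E^0[\zeta_cm_{c'}]=\E^0[\zeta_c\zeta_{c'}]=0$. We conclude that
\begin{equation}\label{eq:m}
\E^0\Big(\sum_cS_{vc}m_c\Big)^2=\E^0\sum_cP_{vc}m_c^2\to0 .
\end{equation}

\subsection{Integration by Parts in the Cut Plant}

Let $g$ be $\cF_v^n$-measurable given $v$, with $|g|\le1$. Let $\psi(y,Y,\Theta)$ be supported in a ball of fixed radius $M$ about the origin, with uniformly bounded derivatives of orders zero to two. It may depend on $v$ and on the network. Write $\partial_\kappa=\kappa\cdot\nabla_Y$. We claim that
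\begin{equation}\label{eq:stein}
\E^0\big[g(\zeta\psi-\partial_\kappa\psi)\big]\to0 .
\end{equation}

Put $\tilde\zeta_c=\zeta_c-m_c$ and $\psi_c=\psi(y,\,Y-S_{vc}Y_c,\,\Theta-P_{vc}|Y_c|^2)$. Given $v$, the product $g\psi_c$ is $\cO_c$-measurable, so $\E^0[g\psi_c\tilde\zeta_c]=0$. With \eqref{eq:m}, this gives
\[
\E^0[g\zeta\psi]=\E^0\Big[g\sum_cS_{vc}\tilde\zeta_c(\psi-\psi_c)\Big]+o(1).
\]
On the event $\Theta\le2M$, Taylor's formula gives $\psi-\psi_c=S_{vc}Y_c\cdot\nabla_Y\psi+O(P_{vc}|Y_c|^2)$. On the event $\Theta>2M$, both $\psi$ and its gradient vanish. There $\psi_c\ne0$ requires $P_{vc}|Y_c|^2>\Theta/2$, which holds for at most one $c$. In both cases,
\[
\sum_cS_{vc}\tilde\zeta_c(\psi-\psi_c)=\nabla_Y\psi\cdot\sum_cP_{vc}\tilde\zeta_cY_c+O\big(\max_c|S_{vc}\tilde\zeta_c|\big).
\]
Given $v$, the maximum has fourth moment at most $C\sum_cS_{vc}^4\le C\epsilon^2$. The main term vanishes unless $\Theta\le M$. By the Cauchy--Schwarz inequality it is at most $C(\sum_cP_{vc}\tilde\zeta_c^2)^{1/2}$ in absolute value, so it is bounded in $L^2(\PP^0)$. By \eqref{eq:kappa} and \eqref{eq:m}, its difference from $\partial_\kappa\psi$ tends to zero in $\PP^0$-probability. This proves \eqref{eq:stein}. No derivative of the controller was taken.

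\subsection{Restoring the Links}

Let $L=d\PP/d\PP^0$, so that $\log L=(|w^0|^2-|w|^2)/2$. View this expression as a quadratic form in independent variables $x$ and $u$. We first check that it depends only on $(y,Y)$.

Let $\cR_k$ be the image under $\iota$ of the polynomials of degree at most $k$. Both $S$ and $S^0$ map $\cR_k$ into $\cR_{k+1}$. Their difference vanishes on $\cR_1^\perp$ and has range in $\cR_1$. Hence $\delta(t)\in\cR_{k_0}$. Adding a vector in $\cR_{k_1+1}^\perp$ to some $x(t)$ or $u(t)$ changes $w$ and $w^0$ by the same amount, and this change is orthogonal to $\cR_{k_0}$ at each time. So $\log L$ is unchanged. By \eqref{eq:iota}, $\log L$ is thus a quadratic form in $(y,Y)$ with bounded coefficients.

By the last limit in \eqref{eq:iota}, we can move $Y$ by $\kappa$, keeping $y$ fixed, by moving $x$ by $\iota(\ell\xi')+o(1)$ and $u$ by $\iota(\ell(K^v\xi'))+o(1)$. By \eqref{eq:alg} and \eqref{eq:iota}, this moves $w^0$ by $\iota(\ell h')+o(1)$ and $w$ by $\iota(h)+o(1)$. The error vectors depend only on $v$, are bounded in norm, and tend to zero in probability. Under $\PP$, the vector $w$ is standard Gaussian and $\E|w^0-w|^2=O(1)$. Therefore
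\begin{equation}\label{eq:score}
\partial_\kappa\log L=\zeta-Z_v(h)+o(1)\quad\text{in }L^1(\PP).
\end{equation}

Fix a smooth cutoff $\chi$ with values in $[0,1]$, supported in the unit ball and equal to one on the ball of radius $1/2$. Put $\chi_M=\chi((y,Y,\Theta)/M)$, and apply \eqref{eq:stein} to $\psi=L\chi_M$. The factor $L$ turns $\E^0$ into $\E$. By \eqref{eq:score},
\[
\E[g\chi_MZ_v(h)]=\E[g\,\partial_\kappa\chi_M]+o(1)=O(1/M)+o(1).
\]
The moment bound in \eqref{eq:kappa} gives $\E[(1-\chi_M)|Z_v(h)|]=O(M^{-1/2})$. Taking the limit along the networks and then $M\to\infty$ shows that $\E[gZ_v(h)]\to0$. Choosing $g$ to be the sign of $\E[Z_v(h)\mid v,\cF_v^n]$ proves $H(n)$ and completes the induction. \qed

\end{document}
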